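# The Implicit Bootstrap of Stochastic Gradient Flow for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of early-stopped stochastic gradient descent has two parts, one due to the data and one due to the mini-batches. A standard error should report the first, but changing the random seed reveals only the second. We ask whether a step size schedule alone can make the two equal, for least squares. For stochastic gradient flow on $n$ observations, stopped at time $T$, exactly one data-independent schedule qualifies: the ratio of step size to batch size must be $(4/n)\min(t,T-t)$. In iterations, the step size grows by a factor $e^4$ per pass over the data, and then shrinks at the same rate.

Under this schedule, and on average over a spherical prior, the mini-batching variance equals the infinitesimal jackknife variance for every data matrix, up to an explicit feedback term. When the leverages, bias and feedback are small, the mini-batching and sampling covariance matrices agree, and the law of a contrast over seeds approximates its sampling law. The latter bounds hold in finite samples, cover the discrete algorithm, and involve neither the dimension nor the smallest eigenvalue. The number of passes used is optimal among all schedules, including the leading constant.

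## 1 Introduction

Two runs of stochastic gradient descent (SGD) on the same data give different answers. The spread over random seeds is often read as a measure of uncertainty (Lakshminarayanan et al., 2017), and it can predict test error well (Jiang et al., 2022). Yet a new seed brings no new data, so it is unclear why this spread should describe how the estimate would move under a new sample.

Ali, Dobriban and Tibshirani (2020) separated the two kinds of variability for least squares. They modeled SGD by a diffusion, *stochastic gradient flow*, whose mean given the data is gradient flow. Its variance is therefore the sampling variance of gradient flow, plus a variance due to mini-batching. They treated the second term as a cost, and bounded it along the whole optimization path.

Their decomposition suggests a different question: **can the step sizes be chosen so that the second term is a copy of the first?** If so, plain SGD would carry out a bootstrap of its own early-stopped estimate. There are reasons for doubt. With a constant step size, the mini-batching covariance is roughly isotropic on the fitted directions, whereas the sampling covariance is proportional to the inverse Hessian. A schedule is one scalar function, and it must repair this mismatch at all eigenvalues without knowing them. The gradient noise also changes as the residuals shrink.

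We show that there is such a schedule, and only one: a geometric warm-up followed by a geometric decay, both at rate 4 per pass.

**Summary of Contributions.**

- We identify the schedule and prove that it is unique. For any data matrix, it reproduces the infinitesimal jackknife variance of gradient flow, on average over a spherical prior and up to a feedback term, even in noiseless or interpolating problems (Theorem 1).
- We bound the mini-batching covariance above and below by multiples of the sampling covariance, in the positive semidefinite order, for both the flow and SGD (Theorem 2). As a consequence, the disagreement between two runs initialized from the prior matches their error, under every test distribution.
- We prove a finite-sample bootstrap theorem for contrasts (Theorem 3). For smooth, strongly convex likelihoods, the last iterate is asymptotically a posterior draw, with no preconditioning or averaging (Theorem 4).
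- We show that keeping the mini-batching variance below $c$ times the sampling variance takes about $\log(TL)/(4c)$ passes under any schedule, where $L$ bounds the eigenvalues. Our schedule attains this (Theorem 5).

**Outline.** Related work comes next. Section 2 sets up notation and introduces the schedule. Sections 3 and 4 compare variances and distributions, and Section 5 counts passes. Section 6 gives examples, and Section 7 concludes. The lemmas are proved in the supplement.

**Related Work.** *Inference with SGD.* The closest work is Mandt et al. (2017), who asked when constant step size SGD samples from a posterior. They obtained the right covariance through a matrix preconditioner, or by averaging iterates. Li et al. (2018) and Negrea et al. (2022) gave rigorous results of this kind. Other methods add random weights or resample the data (Fang et al., 2018; Lam and Wang, 2023). These works concern the converged solution. We use the unmodified last iterate, and allow early stopping and $p>n$. Lan et al. (2025) interpret the accumulated gradient covariance as a bootstrap estimate of one term in a bound on sampling variability. To our knowledge, the calibrating schedule has not been identified before.

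*Step Size Schedules.* Geometric decay is optimal up to a logarithm for one-pass least squares (Ge et al., 2019; Wu et al., 2022). Those bounds already show, up to constant factors, that it spreads prediction variance evenly over the fitted directions. Pan et al. (2022) showed that step decay does pay the logarithm, and avoided it on skewed spectra by using the eigenvalues. We obtain an identity, which determines both the rate and the warm-up, and a sharp lower bound over all schedules.

*Stochastic Differential Equations.* Lemma 1 is a time-varying form of Lemma 2 of Ali et al. (2020). Driving the flow by one Brownian motion per observation is standard; see, e.g., Schertzer and Pillaud-Vivien (2024).

## 2 Preliminaries

### 2.1 Least Squares and Stochastic Gradient Flow with a Schedule

Let $y\in\mathbb R^n$, $n\ge2$, and let $X\in\mathbb R^{n\times p}$ have rows $x_i$. Write $\hat\Sigma=X^\top X/n$, $G=XX^\top/n$ and $R=\max_i\|x_i\|_2$. Let $s_j$ be the eigenvalues of $\hat\Sigma$, and $L$ an upper bound on them. Mini-batch SGD is

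$$\beta^{(k)}=\beta^{(k-1)}+\frac{\eta_k}{m_k}\sum_{i\in\mathcal I_k}(y_i-x_i^\top\beta^{(k-1)})x_i,\qquad\beta^{(0)}=0,\tag{1}$$

where $\mathcal I_k$ consists of $m_k$ uniform draws with replacement. The $\eta_k$ and $m_k$ are deterministic, with $\eta_kL\le1$.

For $r\in\mathbb R^n$, the covariance of $r_ix_i$ under a uniform index $i$ is

$$Q[r]=\frac1n\sum_ir_i^2x_ix_i^\top-\frac1{n^2}X^\top rr^\top X.$$

Given a bounded measurable *schedule* $\gamma:[0,T]\to[0,\infty)$, stochastic gradient flow (SGF) is

$$d\beta_t=\frac1nX^\top(y-X\beta_t)\,dt+\sqrt{\gamma(t)/n}\;X^\top\mathrm{diag}(y-X\beta_t)P\,dW_t,\qquad\beta_0=0.\tag{2}$$

Here $W$ is an $n$-dimensional Brownian motion and $P=I-\mathbf 1\mathbf 1^\top/n$. The equation is linear, so it has a unique solution, with finite moments. Its diffusion matrix is $\gamma(t)Q[y-X\beta_t]$. The choice $\gamma\equiv\eta/m$ gives the process of Ali et al. (2020).

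### 2.2 Basic Properties

We treat (1) and (2) together. For SGD, assign the steps to consecutive intervals $\mathcal T_k\subset[0,T]$ of lengths $\eta_k$. Integrals and suprema in $t$ then range over the union of these intervals.

| | SGF | SGD, for $t\in\mathcal T_k$ |
|---|---|---|
| $\beta_t$ | solution of (2) | $\beta^{(k-1)}$ |
| $\gamma(t)$ | given | $\eta_k/m_k$ |
| $\phi_t(s)$ | $e^{-ts}$ | $\prod_{j<k}(1-\eta_js)$ |
| $\pi_t(s)$ | $e^{-(T-t)s}$ | $\prod_{j>k}(1-\eta_js)$ |

For $s\in[0,L]$, both $\phi_t(s)$ and $\pi_t(s)$ lie in $[0,1]$. Moreover, $\pi_t(s)$ is nondecreasing in $t$, and $\int s\pi_t(s)\,dt\le1$; for SGD, this sum telescopes. Put

$$\Pi_t=\pi_t(\hat\Sigma),\qquad\Gamma=\int\gamma(t)\hat\Sigma\,\Pi_t^2\,dt.$$

Let $Z$ denote the randomness of the algorithm, and $\hat\beta$ its final iterate. The mean $\bar\beta_t=\mathbb E_Z\beta_t$ follows gradient flow, or gradient descent, and has residuals $r_t=\phi_t(G)y$. Its final value is $\bar\beta=(\int\Pi_t\,dt)X^\top y/n$. The *mini-batching covariance* is $V^{\rm mb}=\mathrm{Cov}_Z(\hat\beta)$.

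For an adapted, square-integrable process $z_t\in\mathbb R^n$ (equal to $z_k$ on $\mathcal T_k$, for SGD), define

$$\mathcal N[z]=\int\sqrt{\gamma(t)/n}\,\Pi_tX^\top\mathrm{diag}(z_t)P\,dW_t
\quad\text{or}\quad
\sum_k\frac{\eta_k}{m_k}\Pi_k\sum_{i\in\mathcal I_k}\Big(z_{k,i}x_i-\frac{X^\top z_k}n\Big),$$

where $\Pi_k$ is the value of $\Pi_t$ on $\mathcal T_k$. This map is linear in $z$. Below, $y$ may be random, independently of $Z$, and $\mathbb E$ averages over both.

**Lemma 1.** *Fix $X$. Then $\hat\beta-\bar\beta=\mathcal N[y-X\beta_\cdot]$. For any $z$ as above, $\mathbb E_Z\mathcal N[z]=0$ and*

$$\mathbb E\,\mathcal N[z]\mathcal N[z]^\top=\int\gamma(t)\Pi_t\,\mathbb EQ[z_t]\,\Pi_t\,dt\preceq\int\gamma(t)\big(\max_i\mathbb Ez_{t,i}^2\big)\hat\Sigma\,\Pi_t^2\,dt.$$

Fluctuations enlarge the residuals, which in turn create more noise. The next lemma controls this feedback.

**Lemma 2.** *Fix $X$. Suppose that $R^2\sup_t\gamma(t)\le\rho<1$, and that $\mathbb Er_{t,i}^2\le B$ for all $t,i$. Then $\mathbb E\big(x_i^\top(\beta_t-\bar\beta_t)\big)^2\le\rho B/(1-\rho)$ for all $t,i$, and*

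$$0\preceq\mathbb EV^{\rm mb}-\int\gamma(t)\Pi_t\,\mathbb EQ[r_t]\,\Pi_t\,dt\preceq\frac{\rho B}{1-\rho}\,\Gamma.$$

### 2.3 The Tent Schedule

For a level $c>0$, the *tent schedule* is

$$\gamma(t)=\frac cn\,w(t),\qquad w(t)=4\min(t,T-t).\tag{3}$$

The main case is $c=1$. A smaller level reduces the feedback, and we then rescale the fluctuations by $c^{-1/2}$. From now on,

$$\rho=\frac{2cTR^2}n,\qquad f(s)=\int_0^Te^{-su}\,du=\frac{1-e^{-Ts}}s.$$

**Lemma 3.** *For every continuous function $\varphi$,*

$$\int_0^Tw(t)\varphi(t)\,dt=\int_0^T\!\!\int_0^T\varphi\Big(\frac{t+t'}2\Big)\,dt\,dt'.$$

*In particular, $\int_0^Tw(t)e^{-2s(T-t)}\,dt=f(s)^2$ for every $s$.*

**Remark 1.** Noise in the data is frozen over the run, so its variance is a double integral over time. Mini-batch noise is white, so its variance is a single integral. The tent converts one into the other whenever the integrand depends only on $t+t'$.

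For SGD, fix a batch size $m$, let $q=1+4cm/n$, and use the $K_1+K_2$ step sizes

$$\frac{2cmT}n\times\big(q^{-K_1},\dots,q^{-2},q^{-1},\;q^{-1},q^{-2},\dots,q^{-K_2}\big).\tag{4}$$

Over one pass, the step size changes by the factor $q^{n/m}\approx e^{4c}$. We assign the warm-up step with exponent $-j$ to the interval $[q^{-j}T/2,\,q^{1-j}T/2]$, and the decay step with that exponent to its reflection about $T/2$. The discretization error is

$$\kappa=(1+TL)\big(4cm/n+q^{-K_2}\big)+q^{-K_1}.$$

For SGF, we set $\kappa=0$.

**Lemma 4.** *Use (3) or (4), with $\kappa\le1/2$. Then $\gamma(t)\le cw(t)/n$. For $s\in[0,L]$, both*

$$\Big(\frac nc\int\gamma(t)\pi_t(s)^2\,dt\Big)^{1/2}\quad\text{and}\quad\int\pi_t(s)\,dt$$

*lie in $[e^{-\kappa}f(s),e^\kappa f(s)]$, and $\gamma(t)\pi_t(s)\le(4c/n)e^\kappa f(s)$.*

## 3 Variance Bounds

### 3.1 Measures of Variance and Notation

We compare $V^{\rm mb}$ with two targets. The first needs no model. Run gradient flow with observation weights $(1-\theta)\mathbf 1/n+\theta e_i$, and differentiate its value at time $T$ at $\theta=0$. The derivative is

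$$U_i=\int_0^Te^{-(T-t)\hat\Sigma}g_i(t)\,dt,\qquad g_i(t)=r_{t,i}x_i-X^\top r_t/n.$$

The *infinitesimal jackknife* covariance (Jaeckel, 1972; Efron, 1982) is $V^{\rm ij}=n^{-2}\sum_iU_iU_i^\top$. It is the covariance of the linearized pairs bootstrap. When $X$ has full column rank, it tends to the usual sandwich estimate as $T\to\infty$.

The second target assumes the model

$$y=X\beta_*+\varepsilon,\qquad\varepsilon\sim(0,\sigma^2I),\tag{5}$$

with $X$ fixed. The *sampling covariance* is

$$V^{\rm samp}=\mathrm{Cov}_\varepsilon(\bar\beta)=\frac{\sigma^2}n\hat\Sigma\Big(\int\Pi_t\,dt\Big)^2.$$

By Lemma 4,

$$e^{-4\kappa}cV^{\rm samp}\preceq\sigma^2\Gamma\preceq e^{4\kappa}cV^{\rm samp}.\tag{6}$$

### 3.2 Comparison with the Jackknife

**Theorem 1.** *Fix $T>0$, and consider SGF.*

- *Fix $X$, and use (3) with $\rho<1$. Suppose that $\mathbb Eyy^\top$ commutes with $G$, and that $H\succeq0$ commutes with $\hat\Sigma$. Then*

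$$0\le\mathbb E\,\mathrm{tr}\Big[H\Big(\frac{V^{\rm mb}}c-V^{\rm ij}\Big)\Big]\le\frac\rho{1-\rho}\cdot\max_i\mathbb Ey_i^2\cdot\frac{\mathrm{tr}[H\hat\Sigma f(\hat\Sigma)^2]}n.\tag{7}$$

- *Conversely, let $\gamma$ be any schedule, and fix a nonconstant vector $y$. Consider the intercept-only designs $X=\sqrt s\,\mathbf 1$. Then $V^{\rm mb}=cV^{\rm ij}$ for all $s$ in a nonempty open interval if and only if $\gamma$ equals (3) almost everywhere.*

*Proof.* Let $\bar t=(t+t')/2$. The two commutation assumptions give

$$\mathbb Er_tr_{t'}^\top=e^{-(t+t')G}\,\mathbb Eyy^\top=\mathbb Er_{\bar t}r_{\bar t}^\top,\qquad\Pi_{t'}H\Pi_t=\Pi_{\bar t}H\Pi_{\bar t}.$$

We also have

$$\frac1n\sum_ig_i(t)g_i(t')^\top=\frac1n\sum_ir_{t,i}r_{t',i}x_ix_i^\top-\frac1{n^2}X^\top r_tr_{t'}^\top X,$$

so the expectation of this matrix is $\mathbb EQ[r_{\bar t}]$. Set $\varphi(t)=\mathrm{tr}(H\Pi_t\,\mathbb EQ[r_t]\,\Pi_t)$. By Lemma 3,

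$$\mathbb E\,\mathrm{tr}(HV^{\rm ij})=\frac1n\iint\varphi(\bar t)\,dt\,dt'=\frac1c\int\gamma(t)\varphi(t)\,dt.$$

Since $e^{-2tG}\mathbb Eyy^\top\preceq\mathbb Eyy^\top$, Lemma 2 applies with $B=\max_i\mathbb Ey_i^2$. This gives (7).

For an intercept-only design, $Q[y-X\beta]=s\hat\sigma^2$ for every $\beta$, where $\hat\sigma^2=n^{-1}\sum_i(y_i-\bar y)^2>0$. Also, $g_i(t)=\sqrt s\,(y_i-\bar y)$. Hence

$$V^{\rm mb}=s\hat\sigma^2\int\gamma(t)\pi_t(s)^2\,dt,\qquad V^{\rm ij}=\frac{s\hat\sigma^2}nf(s)^2.\tag{8}$$

By Lemma 3, the equality $V^{\rm mb}=cV^{\rm ij}$ says that $\int_0^T(\gamma(t)-cw(t)/n)e^{2st}\,dt=0$. The left side is entire in $s$. If it vanishes on an interval, then all moments of $\gamma-cw/n$ vanish, so this function is zero almost everywhere. The reverse implication is immediate. ∎

**Remark 2.** The assumption on $y$ holds under (5) with a spherical prior on $\beta_*$, for any $\sigma^2\ge0$. The choices $H=I$ and $H=\hat\Sigma$ give the estimation and in-sample variances. The right side of (7) vanishes as $c\to0$, for every $X$. Thus the same tent works even when the gradient noise decays by orders of magnitude during the run.

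**Remark 3.** In (8), $\mathbb EV^{\rm ij}=(1-1/n)V^{\rm samp}$ under (5). So tents are also the only nonzero schedules for which $\mathbb EV^{\rm mb}/V^{\rm samp}$ does not depend on $s$.

### 3.3 Comparison with the Sampling Covariance

A method based on residuals needs the residuals to resemble the errors. We measure the discrepancy by a leverage and a squared bias,

$$h=\sup_t\max_i\big[I-\phi_t(G)^2\big]_{ii},\qquad b(t)=\sup_{t'\ge t}\max_i\frac{(x_i^\top\phi_{t'}(\hat\Sigma)\beta_*)^2}{\sigma^2}.$$

Since $1-\phi_t(s)^2\le2Ts$, we always have $h\le2TR^2/n$. Define

$$\bar b=\frac{\int\gamma(t)b(t)\,dt}{\int\gamma(t)\,dt},\qquad b_0=\sup_tb(t),\qquad\delta=\bar b+\frac{\rho(1+b_0)}{1-\rho}.$$

The warm-up gives little weight in $\bar b$ to early times, when the bias is large. The following is our main result.

**Theorem 2.** *Fix $X$ and $\beta_*$, and assume (5). Run SGF with (3), or SGD with (4), where $\rho<1$ and $\kappa\le1/2$. Then*

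$$e^{-4\kappa}\Big(1-h-\frac1n\Big)V^{\rm samp}\;\preceq\;\frac{\mathbb EV^{\rm mb}}c\;\preceq\;e^{4\kappa}(1+\delta)\,V^{\rm samp}.$$

*Proof.* We have $r_t=\phi_t(G)\varepsilon+X\phi_t(\hat\Sigma)\beta_*$. The map $Q$ is quadratic, with positive semidefinite values, and $\varepsilon$ is centered. Therefore

$$\mathbb EQ[r_t]\succeq\mathbb EQ[\phi_t(G)\varepsilon]=\frac{\sigma^2}n\sum_i[\phi_t(G)^2]_{ii}\,x_ix_i^\top-\frac{\sigma^2}n\hat\Sigma\phi_t(\hat\Sigma)^2\succeq\sigma^2\Big(1-h-\frac1n\Big)\hat\Sigma.$$

Lemma 2 gives $\mathbb EV^{\rm mb}\succeq(1-h-1/n)\sigma^2\Gamma$. The lower bound follows from (6), and is trivial if $1-h-1/n<0$.

For the upper bound, $\mathbb Er_{t,i}^2\le\sigma^2(1+b(t))$, so $\mathbb EQ[r_t]\preceq\sigma^2(1+b(t))\hat\Sigma$. The function $b(t)$ is nonincreasing, and $\pi_t(s)^2$ is nondecreasing. Chebyshev's association inequality, applied at each eigenvalue, yields

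$$\int\gamma(t)b(t)\hat\Sigma\,\Pi_t^2\,dt\preceq\bar b\,\Gamma.\tag{9}$$

Lemma 2 with $B=\sigma^2(1+b_0)$ now gives $\mathbb EV^{\rm mb}\preceq(1+\delta)\sigma^2\Gamma$. Apply (6) again. ∎

The sampling covariance omits the bias of early stopping. Drawing the initial point from the prior accounts for it, a device used for interpolation by Matthews et al. (2017).

**Corollary 1.** *Fix $X$, and assume (5). Let $\beta_*,\beta_0,\beta_0'$ be i.i.d. with finite variance, independent of $\varepsilon$. Let $\hat\beta,\hat\beta'$ be independent runs of SGF on the same data, started at $\beta_0,\beta_0'$, using (3) with $c=1$ and $\rho<1$. Put $\theta=\max(h+1/n,\mathbb E\delta)$, where $\delta$ is computed with $\beta_*-\beta_0$ in place of $\beta_*$. Then, for every $x\in\mathbb R^p$,*

$$\Big|\,\mathbb E\big(x^\top\hat\beta-x^\top\hat\beta'\big)^2-\mathbb E\big(x^\top\hat\beta-x^\top\beta_*\big)^2\Big|\le\theta\cdot\mathbb E\big(x^\top\hat\beta-x^\top\beta_*\big)^2.$$

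*Proof.* A run from $\beta_0$ is $\beta_0$ plus a run from zero with response $y-X\beta_0$. Applying Theorem 2 conditionally and averaging gives $-\theta V^{\rm samp}\preceq\mathbb EV^{\rm mb}-V^{\rm samp}\preceq\theta V^{\rm samp}$. Let $A=e^{-T\hat\Sigma}\mathrm{Cov}(\beta_*)e^{-T\hat\Sigma}$. The second moment matrix of $\hat\beta-\hat\beta'$ is $2A+2\mathbb EV^{\rm mb}$. That of $\hat\beta-\beta_*$ is $2A+V^{\rm samp}+\mathbb EV^{\rm mb}$, which dominates $V^{\rm samp}$. Subtracting proves the claim. ∎

This is a regression analog of the agreement between disagreement and test error observed by Jiang et al. (2022).

The next lemma compares the fluctuation itself with the one that the true errors would produce.

**Lemma 5.** *In the setting of Theorem 2, weakened to allow $\mathrm{Cov}(\varepsilon)\preceq\sigma^2I$, the vector $D=\hat\beta-\bar\beta-\mathcal N[\varepsilon]$ satisfies $\mathbb EDD^\top\preceq(h+\delta)\sigma^2\Gamma$.*

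**Corollary 2.** *Fix $X$ and $\beta_*$. Let the errors be independent and centered, with variances $\sigma_i^2\in[\sigma_0^2,\sigma^2]$, $\sigma_0>0$. Run SGF with (3) and $\rho<1$. For any $H\succeq0$ that commutes with $\hat\Sigma$ and has $H\hat\Sigma\ne0$,*

$$\left|\Big(\frac{\mathbb E\,\mathrm{tr}(HV^{\rm mb})}{c\,\mathrm{tr}(H\,\mathrm{Cov}_\varepsilon(\bar\beta))}\Big)^{1/2}-\sqrt{1-1/n}\,\right|\le\frac\sigma{\sigma_0}\sqrt{h+\delta}.$$

*Proof.* Let $\Omega=n^{-1}\sum_i\sigma_i^2x_ix_i^\top$. Then $\mathbb EQ[\varepsilon]=(1-1/n)\Omega$ and $\mathrm{Cov}_\varepsilon(\bar\beta)=f(\hat\Sigma)\Omega f(\hat\Sigma)/n$. Lemmas 1 and 3 give

$$\mathbb E\|H^{1/2}\mathcal N[\varepsilon]\|_2^2=(1-1/n)\,c\,\mathrm{tr}(H\,\mathrm{Cov}_\varepsilon(\bar\beta)).$$

Also $\sigma_0^2\Gamma\preceq c\,\mathrm{Cov}_\varepsilon(\bar\beta)$. Now use Lemma 5 and the triangle inequality in $L^2$. ∎

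## 4 Distributional Bounds

### 4.1 Least Squares

We now condition on the observed response, as a bootstrap does. Fix a contrast $a\in\mathbb R^p$ with $v=a^\top V^{\rm samp}a>0$. Write $a_j$ and $x_{ij}$ for coordinates in an eigenbasis of $\hat\Sigma$. The influence of a single observation is measured by

$$\ell=\frac{\max_i\Lambda_i^2}{n\,a^\top\hat\Sigma f(\hat\Sigma)^2a},\qquad\Lambda_i=\sum_j|a_jx_{ij}|f(s_j).$$

Two applications of the Cauchy–Schwarz inequality give

$$\ell\le\max_ix_i^\top(X^\top X)^+x_i,\qquad\ell\le\frac{TR^2}n\cdot\frac{a^\top f(\hat\Sigma)a}{a^\top\hat\Sigma f(\hat\Sigma)^2a}.$$

The first bound is the classical leverage, and the second remains useful when $p>n$.

Let $d_W$ be the Wasserstein-1 distance. We use the following result of Goldstein (2010). If $S$ is a sum of independent centered variables, with total variance $u$ and third absolute moments summing to $\tau$, then

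$$d_W(S,N(0,u))\le\tau/u.\tag{10}$$

**Theorem 3.** *In the setting of Theorem 2, let $c\le1$, and let the errors be independent with $\mathbb E\varepsilon_i^4\le\nu\sigma^4$. Let $\mathcal L_y$ be the law of $a^\top(\hat\beta-\bar\beta)/\sqrt{cv}$ over the seed, given $y$. Let $\mathcal L$ be the law of $a^\top(\bar\beta-\mathbb E\bar\beta)/\sqrt v$ over the data. Then, for an absolute constant $C$,*

$$\mathbb E\,d_W(\mathcal L_y,\mathcal L)\le C\Big(\sqrt{h+\delta}+\sqrt{\nu\ell}+\kappa+\frac1n\Big).$$

*Proof.* We compare both laws with $N(0,1)$. By (6) and Lemma 4, $v_0=\sigma^2a^\top\Gamma a$ satisfies $|v_0-cv|\le C\kappa\,cv$, and $\sigma\Lambda_i/n\le C\sqrt{\ell v}$. By Lemma 5, replacing $\hat\beta-\bar\beta$ with $\mathcal N[\varepsilon]$ costs at most $C\sqrt{h+\delta}$.

Given $y$, the variable $S=a^\top\mathcal N[\varepsilon]$ has variance

$$\hat v=\sum_i\omega_i\varepsilon_i^2-\int\gamma(t)\Big(\frac{a^\top\Pi_tX^\top\varepsilon}n\Big)^2dt,\qquad\omega_i=\frac1n\int\gamma(t)(a^\top\Pi_tx_i)^2\,dt.$$

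The first term has mean $v_0$. The subtracted integral is nonnegative, with mean $v_0/n$. Minkowski's inequality and Lemma 4 give $\omega_i\le ce^{2\kappa}\Lambda_i^2/n^2$, so $\sigma^2\omega_i\le C\ell\,cv$. Therefore

$$\frac{\mathbb E|\hat v-cv|}{cv}\le\frac{(\nu\sigma^4\sum_i\omega_i^2)^{1/2}+v_0/n+|v_0-cv|}{cv}\le C\Big(\sqrt{\nu\ell}+\frac1n+\kappa\Big).\tag{11}$$

This also bounds $\mathbb E\,d_W(N(0,\hat v/(cv)),N(0,1))$. For SGF, $S$ is conditionally Gaussian, so the comparison of $\mathcal L_y$ with $N(0,1)$ is complete.

For SGD, $S$ is conditionally a sum of independent centered terms, one per draw. Their third absolute moments sum to

$$\tau\le8\sup_{t,i}\big(\gamma(t)|a^\top\Pi_tx_i|\big)\sum_i\omega_i|\varepsilon_i|^3.$$

The last claim of Lemma 4 and $c\le1$ give $\sigma\gamma(t)|a^\top\Pi_tx_i|\le C\sqrt{\ell\,cv}$. As $\mathbb E|\varepsilon_i|^3\le\sqrt\nu\,\sigma^3$, we get $\mathbb E\tau\le C\sqrt{\nu\ell}\,(cv)^{3/2}$. On the event $\hat v\ge cv/2$, (10) gives $d_W(S,N(0,\hat v))\le2\tau/(cv)$. On the complement, this distance is at most $2\sqrt{\hat v}\le\sqrt{2cv}$, and the probability of the complement is at most twice the left side of (11). Dividing by $\sqrt{cv}$ gives the bound for $\mathcal L_y$.

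Finally, $a^\top(\bar\beta-\mathbb E\bar\beta)$ is a linear combination of the $\varepsilon_i$, with variance $v$ and coefficients at most $e^\kappa\Lambda_i/n$ in absolute value. By (10), $d_W(\mathcal L,N(0,1))\le C\sqrt{\nu\ell}$. ∎

### 4.2 Convex Losses

When the algorithm is run to convergence, only the decay matters, and the rate 4 extends beyond least squares.

Fix $p$ and $m$, and consider a sequence of problems $F=n^{-1}\sum_iF_i$, with $n\to\infty$. Each $F_i$ is convex, with $L$-Lipschitz gradient. The average $F$ is $\mu$-strongly convex, with $M$-Lipschitz Hessian and minimizer $\check\beta$. Assume that $\|\check\beta\|_2\le M$ and $n^{-1}\sum_i\|\nabla F_i(\check\beta)\|_2^3\le M$, where $L,\mu,M$ do not depend on $n$. Assume also that

$$J_n=\nabla^2F(\check\beta)\to J,\qquad\Omega_n=\frac1n\sum_i\nabla F_i(\check\beta)\nabla F_i(\check\beta)^\top\to\Omega.$$

**Theorem 4.** *Fix $0<\eta\le1/(2L)$. Run SGD from zero with $\eta_k=\eta(1+4m/n)^{-k}$, and stop at any $K=K(n)$ with $n\eta_K\to0$. Then, in distribution over the seed,*

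$$\sqrt n\,(\beta^{(K)}-\check\beta)\to N\Big(0,\int_0^\infty4u\,e^{-uJ}\Omega e^{-uJ}\,du\Big).$$

*If $\Omega=J$, as in a well-specified likelihood model, the limit is the Bernstein–von Mises law $N(0,J^{-1})$.*

*Proof.* We linearize, as in Polyak and Juditsky (1992). Constants $C$ do not depend on $n$ or $k$. Let $u_k=\sum_{j=k+1}^K\eta_j$. Since $\eta_{j-1}-\eta_j=(4m/n)\eta_j$, for large $n$ we have

$$\eta_k=\eta_K+\frac{4m}nu_k\le\frac{C(1+u_k)}n,\qquad u_0\ge n/C.\tag{12}$$

Let $g_k$ be the mini-batch gradient, $\Delta_k=\beta^{(k)}-\check\beta$, and $d_k=\mathbb E\|\Delta_k\|_2^2$. Co-coercivity gives

$$\|g_k(\beta)\|_2^2\le2L(\beta-\check\beta)^\top(g_k(\beta)-g_k(\check\beta))+2\|g_k(\check\beta)\|_2^2.$$

Expanding the square then gives the usual recursion $d_k\le(1-\mu\eta_k)d_{k-1}+C\eta_k^2$ (Needell et al., 2014). Unrolling it and using (12),

$$d_k\le Ce^{-\mu(u_0-u_k)}+\frac Cn\sum_{j\le k}\eta_j(1+u_j)e^{-\mu(u_j-u_k)}\le\frac{C(1+u_k)}n.$$

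For the last step, compare the sum with an integral, and treat the cases $u_k\ge u_0/2$ and $u_k<u_0/2$ separately in the first term.

Now write $g_k(\beta^{(k-1)})=J_n\Delta_{k-1}+g_k(\check\beta)+\zeta_k+e_k$, where $e_k=\nabla F(\beta^{(k-1)})-J_n\Delta_{k-1}$. Then $\mathbb E\|e_k\|_2\le Md_{k-1}$, and the $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|_2^2\le L^2d_{k-1}$. Let $\Pi_k=\prod_{j>k}(I-\eta_jJ_n)$, so that $\|\Pi_k\|\le e^{-\mu u_k}$ and

$$\Delta_K=\Pi_0\Delta_0-\sum_k\eta_k\Pi_k\big(g_k(\check\beta)+\zeta_k+e_k\big).$$

The initial term is exponentially small. The $e_k$ contribute $O(1/n)$ in mean, and the $\zeta_k$ contribute $O(1/n^2)$ in mean square.

The remaining terms are independent and centered. By (12), $n$ times the covariance of their sum is $\sum_k\eta_k(4u_k+n\eta_K/m)\Pi_k\Omega_n\Pi_k$. On any bounded range of $u_k$, the mesh is $O(1/n)$ and $\Pi_k-e^{-u_kJ}\to0$ uniformly. The tails are uniformly small, by the bound on $\|\Pi_k\|$. So this Riemann sum converges to the stated integral. Lyapunov's condition holds, because $n^{3/2}\sum_k\eta_k^3e^{-3\mu u_k}=O(n^{-1/2})$. The last claim follows from $\int_0^\infty4ue^{-2su}\,du=s^{-2}$. ∎

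## 5 Computational Bounds

One might hope to save passes by asking only that the mini-batching variance be *at most* $c$ times the sampling variance. To leading order, this saves nothing.

**Theorem 5.** *Fix $T$, $L$ and $c$.*

- *Consider SGD with any batch sizes $m_k$, and any step sizes $\eta_k\le1/L$ that sum to $T$. Suppose that $\mathbb EV^{\rm mb}\le cV^{\rm samp}$ under (5), for each intercept-only design with $0<s<L$. Then the number of passes satisfies*

$$\frac1n\sum_km_k\ge\Big(1-\frac1n\Big)\frac{\log(TL)-1}{4c}.$$

- *Let $0<\theta\le1/2$, and suppose that $12cm(1+TL)\le\theta n$. Then (4) achieves $\kappa\le\theta$ within*

$$\frac{\log(1+TL)+2\log(3/\theta)+2}{4c}\quad\text{passes}.$$

*Proof.* For the first claim, we may assume $TL\ge1$. Let $u_k=\sum_{j>k}\eta_j$ and $\pi_k(s)=\prod_{j>k}(1-\eta_js)$. The first formula in (8) also holds for SGD, so the hypothesis gives

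$$(n-1)\sum_k\frac{\eta_k^2}{m_k}\pi_k(s)^2\le c\Big(\sum_k\eta_k\pi_k(s)\Big)^2\le c\min(T,1/s)^2.$$

Given $z>0$, choose $s$ with $1/s=1/z+1/L$. The inequality $1-x\ge e^{-x/(1-x)}$ and $\eta_j\le1/L$ give $\pi_k(s)\ge e^{-zu_k}$. Insert this, multiply by $4ze^{-2z/L}$, and integrate over $z$, splitting at $z=1/T$:

$$(n-1)\sum_k\frac{\eta_k^2}{m_k(u_k+1/L)^2}\le4c\Big(\frac12+\int_{1/(TL)}^\infty(1+x)^2e^{-2x}\frac{dx}x\Big)\le4c\,(1+\log TL).$$

Here we used $(1+x)^2e^{-2x}\le1$, and bounded the integral over $x\ge1$ by $\int_1^\infty(x+3)e^{-2x}dx<1/2$. On the other hand,

$$\sum_k\frac{\eta_k}{u_k+1/L}\ge\int_0^T\frac{du}{u+1/L}\ge\log TL.$$

By the Cauchy–Schwarz inequality,

$$\sum_km_k\ge\frac{(n-1)(\log TL)^2}{4c\,(1+\log TL)}\ge\frac{n-1}{4c}(\log TL-1).$$

For the second claim, take $K_1=\lceil\log(3/\theta)/\log q\rceil$ and $K_2=\lceil\log(3(1+TL)/\theta)/\log q\rceil$. Each of the three terms in $\kappa$ is then at most $\theta/3$. Since $\log q\ge(q-1)/q$, the number of passes is

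$$\frac{(K_1+K_2)(q-1)}{4c}\le\frac{q\,[\log(1+TL)+2\log(3/\theta)]+2(q-1)}{4c}.$$

The stated bound follows from $(q-1)(1+TL)\le\theta/3$. ∎

## 6 Examples

*Other schedules.* For the intercept-only design, (8) gives $V^{\rm mb}/V^{\rm ij}$ in closed form, as a function of $x=Ts$.

| $n\gamma(t)$ | Ratio | $x=0.1$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|---|
| $T$ (constant) | $(x/2)\coth(x/2)$ | 1.00 | 1.08 | 5.00 | 50.0 |
| $4(T-t)$ (decay only) | $\dfrac{1-(1+2x)e^{-2x}}{(1-e^{-x})^2}$ | 1.93 | 1.49 | 1.00 | 1.00 |
| $4\min(t,T-t)$ | $1$ | 1 | 1 | 1 | 1 |

The decay calibrates the directions that have been fitted by time $T$. The warm-up calibrates those that early stopping still shrinks.

*Wide designs.* Let $p$ be arbitrary and $\beta_*=\hat\Sigma^{1/2}\alpha$, and suppose that $R$ and $\|\alpha\|_2/\sigma$ are bounded. For SGF,

$$b(t)\le\frac{R^2\|\alpha\|_2^2}{\sigma^2}\min\Big(R^2,\frac1{2et}\Big).$$

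Since $w(t)\le4t$, we get $\bar b=O(1/T)$. With $c=1$, the relative error in Theorem 2 is $O(1/T+T/n)$ in every direction. It vanishes throughout the range $1\ll T\ll n$.

*High leverage.* Let $X=\sqrt{ns}\,I_n$ and $\beta_*=0$. Each residual of SGF is a geometric Brownian motion. Under (3), with $x=Ts$,

$$\frac{\mathbb E\,\mathrm{tr}\,V^{\rm mb}}{c\,\mathrm{tr}\,V^{\rm samp}}=\frac{e^{c(1-1/n)x^2}-1}{c\,(e^x-1)^2}.$$

Here $h=1-e^{-2x}$, and for small $x$ the ratio is $(1-1/n)(1-h/2+O(h^2))$. So the order of the leverage term in Theorem 2 cannot be improved. By Theorem 1, the jackknife has the same defect.

## 7 Discussion

We showed that one step size schedule turns the mini-batching variance of stochastic gradient flow into an estimate of the sampling variance of early-stopped least squares. It is the only schedule that does so, and to leading order it is also the cheapest way to keep the first variance below a given multiple of the second.

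The results have limits. Our optimality claim concerns the last iterate; at convergence, averaging can use fewer passes. With unequal error variances, we calibrate only quadratic losses that commute with $\hat\Sigma$, and some restriction is unavoidable. Indeed, take $x_1=x_2$, not an eigenvector of $\hat\Sigma$, and $y=(1,-1,0,\dots,0)$. Gradient flow stays at zero and $V^{\rm ij}$ has rank one, while $V^{\rm mb}$ has rank at least two under every nonzero schedule for the flow. Finally, we sample with replacement. It would be interesting to know how well one can calibrate under reshuffling, with momentum, or when the features change during training.

## Supplement

Throughout, $\xi_t=\beta_t-\bar\beta_t$.

### S.1 Proof of Lemma 1

Subtract the equation for the mean from (1) or (2). What remains is a linear equation for $\xi$, with drift $-\hat\Sigma\xi$, forced by the centered gradient noise. Variation of constants gives $\hat\beta-\bar\beta=\mathcal N[y-X\beta_\cdot]$.

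The moment formulas follow from Itô's isometry, since $X^\top\mathrm{diag}(z)P\,\mathrm{diag}(z)X/n=Q[z]$. For SGD, they follow from the orthogonality of martingale differences, since the $k$th inner sum has conditional covariance $m_kQ[z_k]$. The inequality holds because $Q[z]\preceq n^{-1}\sum_iz_i^2x_ix_i^\top$. ∎

### S.2 Proof of Lemma 2

We have $y-X\beta_t=r_t-X\xi_t$ and $\mathbb E_Z\xi_t=0$. Since $Q$ is quadratic,

$$\mathbb EQ[y-X\beta_t]=\mathbb EQ[r_t]+\mathbb EQ[X\xi_t].\tag{13}$$

Let $S=\sup_{t,i}\mathbb E(x_i^\top\xi_t)^2$. This is finite, because $\xi_t$ is linear in $y$, with coefficients that are independent of $y$ and have bounded second moments. Apply Lemma 1 to the run stopped at time $t$, and use $\int s\pi(s)^2\le\int s\pi(s)\le1$ for that run. This gives

$$\mathbb E\xi_t\xi_t^\top\preceq(B+S)\,(\sup\gamma)\,I.$$

Hence $S\le\rho(B+S)$, which is the first claim. The second follows from Lemma 1, (13), and $0\preceq\mathbb EQ[X\xi_t]\preceq S\hat\Sigma$. ∎

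### S.3 Proof of Lemma 3

The midpoint of two independent uniform points in $[0,T]$ has density $w/T^2$. For the second claim, take $\varphi(t)=e^{-2s(T-t)}$, so that the double integral factors. ∎

### S.4 Proof of Lemma 4

For $u\in[0,T]$, we have $ue^{-su}\le f(s)$. Together with Lemma 3, this proves all the claims for SGF.

For SGD, the steps cover $[t_1,T-t_2]$, where $t_j=q^{-K_j}T/2$. On the interval of a step with exponent $-j$, we have $\gamma(t)=(4c/n)q^{-j}T/2$. Thus

$$\frac{cw(t)}{qn}\le\gamma(t)\le\frac{cw(t)}n.$$

Let $\alpha=(q-1)TL/2\le1/4$, so that $\eta_kL\le\alpha$, and put $s'=(1+\alpha)s$. For $t\in\mathcal T_k$, the sum $\sum_{j>k}\eta_j$ lies between $T-t_2-t-\eta_k$ and $T-t_2-t$. Using $e^{-x(1+x)}\le1-x\le e^{-x}$ on $[0,1/2]$, and $L(t_2+\eta_k)\le\kappa$, we get

$$e^{-s'(T-t_2-t)}\le\pi_t(s)\le e^\kappa e^{-s(T-t)}.$$

All the upper bounds now follow as for SGF.

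For the lower bounds, let $T'=T-t_1-t_2$. On $[t_1,T-t_2]$, the function $w$ dominates the tent of that interval. By Lemma 3 on that interval, both quantities in the statement are at least

$$q^{-1/2}\int_0^{T'}e^{-s'u}\,du\ge q^{-1/2}\,\frac{T'}T\,f(s')\ge q^{-1/2}\,\frac{T'}T\,\frac{f(s)}{1+\alpha}.$$

The factor multiplying $f(s)$ is at least

$$1-\frac{q-1}2-\frac{q^{-K_1}+q^{-K_2}}2-\alpha\ge1-\frac\kappa2\ge e^{-\kappa}.\qquad∎$$

### S.5 Proof of Lemma 5

By linearity, $D=\mathcal N[z]$, where

$$z_t=-(I-\phi_t(G))\varepsilon+X\phi_t(\hat\Sigma)\beta_*-X\xi_t.$$

The first term is centered, the second is deterministic, and the third is centered given $\varepsilon$. So all cross moments vanish. Use $(1-\phi)^2\le1-\phi^2$ for the first term, and Lemma 2 with $B=\sigma^2(1+b_0)$ for the third. This gives

$$\mathbb Ez_{t,i}^2\le\sigma^2\Big(h+b(t)+\frac{\rho(1+b_0)}{1-\rho}\Big).$$

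Lemma 1 and (9) complete the proof. ∎
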